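\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\begin{document}

\title{On the cost of unequal sample sizes\\ in minimax regret treatment choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting an even number $N$ of observations equally between two treatments is known to minimize minimax regret. We ask which other splits do exactly as well. For outcomes in $\{0,1\}$ or $[0,1]$, the two sample sizes can differ by up to about $1.226N^{1/4}$ at no cost, and by no more. We give finite sample conditions that leave at most one value of the difference undecided once $N\geq2000$. Below the threshold we give the minimax regret rule explicitly. It is a majority vote whose ties are broken by the pooled success rate.

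Above the threshold the cost is at first exponentially small, and we find the exponent. When the difference is of order $\sqrt N$ the relative cost is of order $1/N$, with an explicit constant that is smaller than the one in the normal model.
\end{abstract}

\section{Introduction}

Suppose a policymaker plans a trial with 73 subjects on each of two treatments, after which she will assign one treatment to the population. Two subjects drop out, for reasons unrelated to their outcomes. Is she worse off if both come from the same arm than if she loses one from each? We judge her decision by its maximal regret, as in Manski (2004). Schlag (2006) showed that no way of allocating an even number $N$ of observations beats the equal split. In the normal model with a common known variance, which serves as the large sample approximation to the problem (Hirano and Porter (2009), Tetenov (2012)), the minimax regret value with sample sizes $N_1$ and $N_2$ is proportional to $(1/N_1+1/N_2)^{1/2}$. There every unequal split is strictly worse. One would therefore expect the answer to be yes.

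The answer is no. Sample sizes $(71,73)$ and $(72,72)$ have exactly the same minimax regret value. This paper determines how far that phenomenon extends, and what an unequal split costs once it ends. Let $D=|N_2-N_1|$, and call a split \emph{free} if its minimax regret value equals that of the equal split. Let $\Delta_N$ be the least favorable difference in means under the equal split, and let $L=N\Delta_N$, which is close to $.7518\sqrt N$. Our main result, Proposition \ref{main}, states that for every even $N\geq144$
\[
D^2\leq\min\{2L-12,N/36\}\ \Rightarrow\ \text{free},\qquad
D^2\geq2L+4\ \Rightarrow\ \text{not free}.
\]
The largest free imbalance is thus asymptotic to $\sqrt{2L}\approx1.226N^{1/4}$.

Under the first condition we also give a minimax regret rule. Count each success as a vote for the treatment that produced it and each failure as a vote for the other treatment, and follow the majority. If the vote is tied, pick the treatment with the larger sample with a probability close to $1/2-D(\overline y-1/2)$, truncated to $[0,1]$, where $\overline y$ is the pooled success rate. Neither a fair coin nor a comparison of the two success rates would work in its place.

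Proposition \ref{cost} covers larger imbalances. Between the threshold and $\sqrt{N/\log N}$ the relative cost is positive but smaller than every power of $1/N$, and we find its logarithm to first order. If $D/\sqrt N\to d$, which is the scale of imbalance that assignment by coin flips produces, then $N$ times the relative cost converges to $(d^2-E\|dZ\|^2)/2$. Here $Z$ is standard normal and $\|\cdot\|$ is the distance to the nearest even integer. The normal model gives $d^2/2$.\smallskip

The question comes from Guggenberger and Huang (2025, GH from now on). They approximate minimax regret rules for unbalanced samples by fictitious play, solve the case $\min\{N_1,N_2\}=0$ analytically, and report that no other analytical solution for unbalanced samples is known. Their Table II places the value of the discretized game for $(N_1,N_2)=(100,110)$ in $[.011705,.011736]$. The value for $(105,105)$ is $.011735$, and scaling it as the normal model prescribes gives $.011749$. Almost all of the expected cost of imbalance is missing from their number.

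The exact solution for equal sample sizes is due to Schlag (2006) and Stoye (2009), and Chen and Guggenberger (2024) extend it to more treatments. We take the least favorable distribution from the first two papers. The majority vote with a fair coin is the rule in Stoye (2009, Proposition 1(ii)). It is minimax regret under assignment by coin flips when regret is averaged over the resulting sample sizes. Stoye (2009) and Lim and Park (2026) discuss its unappealing behavior when the realized sample sizes are very different. Here the sample sizes are fixed, so no such averaging is available. For fixed unbalanced samples, Manski and Tetenov (2016) bound the regret of the empirical success rule and Masten (2023) solves small cases numerically. Unequal binomial samples also appear in the literature on ranking and selection, see Risko (1985) and Abughalous and Miescke (1989). Sudijono, Dobriban, and Tchetgen Tchetgen (2026) and Hull (2026) study minimax designs for estimation with bounded outcomes. We know of no earlier work that shows a fixed unequal split to be exactly optimal for treatment choice.\smallskip

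Section \ref{model} sets up the model and the benchmark. Section \ref{free} defines the rule and states the main result. Section \ref{beyond} treats larger imbalances. Proofs are collected in the Appendix.

\section{The model and the balanced benchmark\label{model}}

The policymaker observes $N_i$ independent Bernoulli outcomes with mean $\mu_i$ for treatment $i=1,2$, of which $n_i$ are successes. We label the treatments so that $D=N_2-N_1\geq0$ and write $N=N_1+N_2$. A treatment rule gives the probability $\delta(n_1,n_2)$ of choosing treatment 2. We describe the mean vector $\mu=(\mu_1,\mu_2)\in[0,1]^2$ by
\begin{equation}
\Delta=\mu_2-\mu_1\quad\text{and}\quad m=\mu_1+\mu_2-1,\qquad|\Delta|+|m|\leq1.
\end{equation}
Regret and the minimax regret value are
\begin{equation}
R(\delta,\mu)=\max\{\Delta,0\}-\Delta E_\mu\delta,\qquad
V(N_1,N_2)=\min_\delta\max_\mu R(\delta,\mu).
\end{equation}
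Thus regret is $|\Delta|$ times the probability of choosing the worse treatment. We write $E_0$ for the expectation under $\mu=(1/2,1/2)$.

Let $X_i=2n_i-N_i$, and define
\begin{equation}
W=X_2-X_1,\qquad T=(X_1+X_2)/2=n_1+n_2-N/2.
\end{equation}
The statistic $W$ is the margin by which treatment 2 wins the vote described in the Introduction, and $E_\mu W=N\Delta+Dm$.\smallskip

\textbf{Definition (majority rule).} \emph{A rule $\delta$ is a majority rule if $\delta=1$ when $W>0$ and $\delta=0$ when $W<0$. The majority rule that equals $1/2$ when $W=0$ is denoted by $\delta^M$.}\smallskip

When $m=0$ the $N$ votes are identically distributed, whatever the split. For even $N=2n$, let $p_0=\binom Nn2^{-N}$. At $m=0$ and $|\Delta|=s$ the rule $\delta^M$ chooses the worse treatment with probability
\begin{equation}
G(s)=\frac12-np_0\int_0^s(1-u^2)^{n-1}du.
\end{equation}
The same formula holds with $2n-1$ votes. Since $G$ is the tail of a log-concave density, $sG(s)$ is strictly log-concave and has a unique maximizer $\Delta_N\in(0,1)$. Put
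\begin{equation}
V_N=\Delta_NG(\Delta_N),\qquad L=N\Delta_N.
\end{equation}
Schlag (2006) and Stoye (2009, Proposition 1 and Corollary 1) show that $V(n,n)=V_N$.

\begin{proposition}
\label{bench}$($i$)$ If $N=2n$, then for every split and every rule $\delta$
\begin{equation}
\max_\mu R(\delta,\mu)\geq V_N\Big(1+\frac{1-\Delta_N^2}{np_0}\,E_0\big|W(\delta-\delta^M)\big|\Big).\label{bayes}
\end{equation}
In particular $V(N_1,N_2)\geq V_N$, and only a majority rule can have maximal regret $V_N$.

$($ii$)$ If $N$ is odd, then $V(N_1,N_2)>V_{N+1}$ for every split.
\end{proposition}

\textbf{Comments.} 1. Part (i) is the lower bound of Schlag (2006) and Stoye (2009) with the remainder term kept.

2. For odd $N$ the best value over all designs is $V_{N+1}$, and random assignment attains it. By part (ii) no fixed split does. From now on $N=2n$ is even, and so is $D$.\smallskip

\textbf{Definition (cost of imbalance).} \emph{The cost of the split $(N_1,N_2)$ is $\Pi=V(N_1,N_2)/V_N-1$. The split is free if $\Pi=0$.}\smallskip

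Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $h=.75179\ldots$ be the maximizer of $x\Phi(-x)$, so that $\Phi(-h)=h\phi(h)$.

\begin{lemma}
\label{const}Let $N\geq144$.

$($i$)$ $|\sqrt N\Delta_N-h|\leq1/N$. In particular $.744\sqrt N\leq L\leq.76\sqrt N$.

$($ii$)$ $\sqrt NV_N>1/6$, and $\sqrt NV_N=h\Phi(-h)+O(1/N)$.

$($iii$)$ $NV_N-\ell G(\ell/N)\geq.2(L-\ell)^2/\sqrt N$ for $0\leq\ell\leq L$.
\end{lemma}

\section{Unbalanced samples that cost nothing\label{free}}

By Proposition \ref{bench}, a split is free exactly when some way of breaking ties gives a majority rule with maximal regret $V_N$. We first define our tie-breaking rule and then state when it succeeds.

\subsection{Tie-breaking}

In a tie, $X_1=X_2=T$. If $m=0$, the conditional distribution of $T$ given a tie is hypergeometric, with probabilities proportional to
\begin{equation}
w(y)=\binom{N_1}{(N_1+y)/2}\binom{N_2}{(N_2+y)/2},\qquad y=-N_1,-N_1+2,\ldots,N_1.
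\end{equation}
It has mean zero and variance $\sigma^2=N_1N_2/(N-1)$. Denote its expectation by $E^0$, and let $\tau(y)=\max\{-1,\min\{y,1\}\}$.

\begin{lemma}
\label{slope}If $2\leq D\leq\sqrt N/6$, the equation
\begin{equation}
E^0[T\,\tau(\gamma T)]=D/2\label{foc}
\end{equation}
has a unique solution $\gamma>0$. With $\gamma_0=D/(2\sigma^2)$, it satisfies $\gamma_0\leq\gamma\leq\gamma_0(1+5e^{-N/(3D^2)})$.
\end{lemma}

\textbf{Definition (the rule $\delta^\ast$).} \emph{With $\gamma$ from $(\ref{foc})$, let}
\begin{equation}
\delta^\ast(n_1,n_2)=\begin{cases}
1&\text{if }n_2-n_1>D/2,\\
\frac12-\frac12\tau\big(\gamma(n_1+n_2-N/2)\big)&\text{if }n_2-n_1=D/2,\\
0&\text{if }n_2-n_1<D/2.
\end{cases}
\end{equation}

\textbf{Comments.} 1. The rule $\delta^\ast$ is a majority rule. It is symmetric in the sense of GH, that is, $\delta^\ast(n_1,n_2)+\delta^\ast(N_1-n_1,N_2-n_2)=1$. By Lemma \ref{slope}, $\gamma$ differs from $D(N-1)/(2N_1N_2)$ by a relative amount below $4\times10^{-5}$.

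2. Equation (\ref{foc}) is nature's first order condition for $m=0$. By Lemma \ref{deriv}(i) in the Appendix, a majority rule that equals $(1-b(T))/2$ in a tie can have maximal regret $V_N$ only if $E^0[Tb(T)]=D/2$. The fair coin gives zero. The empirical success rule gives $E^0|T|$, which exceeds $D/2$ under the assumption of Lemma \ref{slope}.

\subsection{Results}

\begin{proposition}
\label{main}Let $N\geq144$ be even and $D\geq2$.

$($i$)$ If $D^2\leq\min\{2L-12,N/36\}$, then $\delta^\ast$ is minimax regret and $V(N_1,N_2)=V_N$.

$($ii$)$ If $D^2\geq2L+4$, then $V(N_1,N_2)>V_N$.
\end{proposition}

\textbf{Comments.} 1. For $N\geq2000$ the minimum in (i) is $2L-12$, and at most one even $D$ satisfies neither condition. The largest free imbalance is therefore $\sqrt{2h}\,N^{1/4}+O(1)$, where $\sqrt{2h}=1.2262\ldots$. TABLE I lists what the proposition and Lemma \ref{const}(i) give for small $D$. We do not claim that the constants $12$, $36$, and $4$ are the best possible.

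\begin{center}
\textbf{TABLE I:} Even $N\geq144$ for which an imbalance $D$ is, or is not, free.\smallskip

\begin{tabular}{c||ccccc}\hline\hline
$D$&2&4&6&8&10\\\hline
free if $N\geq$&144&576&1296&2560&5560\\
not free if $N\leq$&--&--&450&1580&4070\\\hline\hline
\end{tabular}
\end{center}

2. The threshold has a simple heuristic explanation. By moving $m>0$ away from zero, nature biases the vote by $Dm$. The same move multiplies the variance of $W$ by about $1-m^2$, which helps the policymaker as much as removing a bias of $Lm^2/2$ would. Because $W$ takes even values, tie-breaking can move the effective cutoff anywhere in $[-1,1]$, and it does so at no cost against the least favorable distribution. The pooled success rate reveals $m$. So the policymaker can offset nature's move if
\begin{equation}
\chi(m):=Dm-Lm^2/2\leq1\quad\text{for all }m\geq0,\label{chi}
\end{equation}
that is, if $D^2\leq2L$. An argument by normal approximation cannot give exact equality of two values. The proof rests instead on an exact formula for the derivative of $E_\mu\delta$ in the direction of $m$, and on a differential equation for the mean of $T$ in a tie.

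3. By the coarsening argument of Schlag (2006) and Stoye (2009), in the form of Proposition 2 of GH, the value $V(N_1,N_2)$ is unchanged when outcomes may have any distribution on $[0,1]$. All our statements about values therefore hold in that case too. In (i) one applies $\delta^\ast$ after replacing each outcome $y$ by a Bernoulli draw with mean $y$.

\section{The cost of larger imbalances\label{beyond}}

Recall that $Z$ is standard normal and that $\|y\|$ is the distance from $y$ to the nearest even integer.

\begin{proposition}
\label{cost}Let $N\to\infty$ through even numbers, with $D$ depending on $N$.

$($i$)$ If $\liminf D^2/(2L)>1$ and $D^2(\log N)/N\to0$, then
\begin{equation}
\log\Pi=-(1+o(1))\frac{2N}{\big(D+\sqrt{D^2-2L}\big)^2}.
\end{equation}

$($ii$)$ If $D/\sqrt N\to d\in[0,\infty)$, then
\begin{equation}
N\Pi\to\tfrac12\big(d^2-E\|dZ\|^2\big).
\end{equation}
\end{proposition}

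\textbf{Comments.} 1. The exponent in (i) is $Nm_0^2/2$, where $m_0$ is the smaller root of $\chi(m)=1$. The policymaker has to overrule the majority only when the pooled success rate indicates $|m|>m_0$. Under the least favorable distribution that is a large deviation.

2. The upper bounds are attained by rules of the form
\begin{equation}
\delta^\psi=\tfrac12+\tfrac12\tau(W-\psi(T)).\label{psi}
\end{equation}
Such a rule picks treatment 2 when $W+U>\psi(T)$, where $U$ is uniform on $[-1,1]$ and independent of the sample. The choice $\psi(T)=\tau(\gamma T)$ gives $\delta^\ast$. In (ii) we take $\psi(T)=2DT/N$. Since $W-2DT/N$ is proportional to $n_2/N_2-n_1/N_1$, this is the empirical success rule with a little uniform noise added.

3. In the normal model $\Pi=(1-D^2/N^2)^{-1/2}-1$, and the limit in (ii) would be $d^2/2$. For $d>0$ the true limit is smaller, by an amount that tends to $1/6$ as $d\to\infty$. The split $(100,110)$ of GH is not free, by Proposition \ref{main}(ii). Its very small cost agrees qualitatively with Proposition \ref{cost}, although we make no claim about the accuracy of the limits at that sample size.

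\section{Conclusion}

Under minimax regret with two treatments and bounded outcomes, the equal split is one of about $1.226N^{1/4}$ exactly optimal fixed designs. The discreteness of the worst case outcomes leaves ties, and the way they are broken can absorb a moderate imbalance completely. The same effect lowers the cost of imbalances up to order $\sqrt N$.

Two questions remain. Proposition \ref{main} does not decide the cases between its two conditions or those with $N<144$, so we do not know the smallest free unbalanced design. We also do not know whether there is an analogue with more than two treatments.

\section{Appendix}

We use two inequalities for a sum $\Sigma$ of $N$ independent variables with values $\pm1$, such as $W$ or $2T$. The first is Hoeffding's inequality, $P(\Sigma-E\Sigma\geq u)\leq e^{-u^2/(2N)}$ for $u\geq0$. For the second, Baillon, Cominetti, and Vaisman (2016) prove that a sum of independent Bernoulli variables with total variance $v$ takes no value with probability above $.469/\sqrt v$. Hence
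\begin{equation}
P(\Sigma=y)\leq(\Var\Sigma)^{-1/2}\quad\text{for all }y.\label{bcv}
\end{equation}

\textbf{Proof of Proposition \ref{bench}. (i)} Let $s=\Delta_N$ and $\eta=\artanh s$. The likelihood ratios of the two mean vectors with $m=0$ and $\Delta=\pm s$, relative to $(1/2,1/2)$, are $(1-s^2)^{N/2}e^{\pm\eta W}$. The average regret of $\delta$ at these vectors is therefore
\[
s/2-s(1-s^2)^{N/2}E_0[\delta\sinh(\eta W)].
\]
For $\delta^M$ it equals $V_N$. For $\delta$ it is larger by $s(1-s^2)^{n}E_0[|\delta-\delta^M|\sinh(\eta|W|)]$. Now use $\sinh(\eta|W|)\geq s|W|$ and the first order condition for $\Delta_N$, which gives $V_N=s^2np_0(1-s^2)^{n-1}$.

\textbf{(ii)} The same calculation with $s=\Delta_{N+1}$ shows that the value is at least $V_{N+1}$. It also shows that equality requires $\delta=\delta^M$, with regret maximized at the interior point $(\Delta,m)=(s,0)$. At that point the votes are identically distributed, so the derivative of $P(W>0)$ with respect to the probability of any one vote for treatment 2 is the same number $\kappa>0$. Hence $\partial P(W>0)/\partial m=D\kappa/2$. This is not zero because $D$ is odd. $\square$\medskip

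\textbf{Proof of Lemma \ref{const}.} We have $G(x/\sqrt N)=1/2-\int_0^x\phi_N$, where $\phi_N(x)=\frac12\sqrt Np_0(1-x^2/N)^{n-1}$. Wallis' bounds $(\pi(n+1/2))^{-1/2}\leq p_0\leq(\pi n)^{-1/2}$ and the inequalities $-u/(1-u)\leq\log(1-u)\leq-u$ give
\[
1-1/(2N)\leq\phi_N(x)/\phi(x)\leq e^{x^2/N}\quad\text{for }0\leq x\leq1.
\]
The derivative of $xG(x/\sqrt N)$ is $1/2-k_N(x)$, where $k_N(x)=\int_0^x\phi_N+x\phi_N(x)$. Define $k$ in the same way from $\phi$, so that $k(h)=1/2$. On $[0,.76]$ we have $|k-k_N|\leq.6k_N/N$ and $k'=(2-x^2)\phi\geq.42$. Hence $k_N(h-1/N)<1/2<k_N(h+1/N)$, which proves (i) and the second claim in (ii). Taking $x=.75$ gives $\sqrt NV_N\geq.75(.5-1.005\times.2734)>1/6$. Finally, $k_N'=(2-x^2)\phi_N/(1-x^2/N)\geq.4$ on $[0,.76]$. Integrating twice from the maximizer gives (iii). $\square$\medskip

\textbf{Notation.} Regret is continuous in $\mu$, so it suffices to consider $|\Delta|+|m|<1$. Put
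\begin{gather*}
a=2\mu_1-1=m-\Delta,\quad b=2\mu_2-1=m+\Delta,\quad\alpha=\artanh a,\quad\beta=\artanh b,\\
\theta=\alpha+\beta,\quad t=\tanh(\theta/2),\quad Q=1-m^2-\Delta^2,\quad J=1+t^2-2tm.
\end{gather*}
From $\tanh\theta=(a+b)/(1+ab)$ we obtain
\begin{equation}
(t-m)(1-tm)=t\Delta^2,\qquad tQ=mJ,\qquad J^2=(1-t^2)^2+4t^2\Delta^2.\label{ident}
\end{equation}
For fixed $\Delta$, $t$ increases from $0$ to $1$ as $m$ increases from $0$ to $1-|\Delta|$, and $t\geq m$ on that range.

Let $p=P_\mu(W=0)$ and $q=P_\mu(W>0)$. Given a tie, $T$ has probabilities proportional to $w(y)e^{\theta y}$. Write $E^\theta$ and $P^\theta$ for this distribution, and set
\[
M=E^\theta T,\qquad A=Nt-2M,\qquad H=2M-Nm,\qquad c=2\sigma^2=\frac{N^2-D^2}{2(N-1)}.
\]
For $D\geq2$ we have $N_1\leq c\leq(N+1)/2$. If $D^2\leq N$, then also $c\geq N/2$.

For a continuously differentiable function $g$ of $t$, let
\[
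f_g=q+p(1-g(t))/2.
\]
Then $E_\mu\delta^\ast=f_{g^\ast}$, where $g^\ast(t)=E^\theta\tau(\gamma T)$. Note that $f_g$ is decreasing in $g$, whether or not $g$ comes from a rule.

\begin{lemma}
\label{deriv}Hold $\Delta$ fixed.

$($i$)$ $\partial f_g/\partial t=p\Psi_g/(2(1-t^2))$, where
\[
\Psi_g=D-(1-t^2)g'+gA+\frac{\Delta(1+t^2)}J(A+Dg)+\frac{N(1-t^2)}J\big(t\Delta+g\cdot(t-m)\big).
\]

$($ii$)$ If $\Delta=-s$ and $\ell=Ns$, then
\begin{align}
\frac{\partial q}{\partial m}&=\frac p2\cdot\frac{(1+s)(D-H)-\ell m}{(1+s)^2-m^2},\label{dq}\\
\frac{\partial}{\partial m}\log P_\mu(X_1=X_2=y)&=\frac{Q(2y-Nm+Ds)-2ms(\ell-Dm)}{((1+s)^2-m^2)((1-s)^2-m^2)}.\label{dp}
\end{align}
\end{lemma}

\textbf{Proof.} The $\mu_2$-derivative of $P(n_2>j)$ is $(N_2-j)P(n_2=j)/(1-\mu_2)$. The $\mu_1$-derivative of $P(n_1<j)$ is $-jP(n_1=j)/\mu_1$. Conditioning on the other arm gives
\[
\partial_\alpha q=-\tfrac12p(1-a)(N_1+M),\qquad\partial_\beta q=\tfrac12p(1+b)(N_2-M).
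\]
The derivatives of $\log P_\mu(X_1=X_2=y)$ in $\alpha$ and $\beta$ are $y-N_1a$ and $y-N_2b$. Part (ii) follows from $\partial_m=(1-a^2)^{-1}\partial_\alpha+(1-b^2)^{-1}\partial_\beta$.

For (i), let $F=2q+p-1$, so that $f_g=(1+F-pg)/2$. The formulas above give
\begin{align*}
\partial_\alpha p&=p(M-N_1a),&\partial_\beta p&=p(M-N_2b),\\
\partial_\alpha F&=-p(N_1-aM),&\partial_\beta F&=p(N_2-bM).
\end{align*}
At fixed $\Delta$ we have $d\beta/d\theta=(1-a^2)/(2Q)=1/2+t\Delta/J$ and $d\alpha/d\theta=1/2-t\Delta/J$. Using (\ref{ident}),
\begin{align}
\frac2p\frac{\partial F}{\partial\theta}&=D-2\Delta M+\frac{2t\Delta}J(N-2mM)\nonumber\\
&=D+\frac\Delta J\big(Nt(1-t^2)+A(1+t^2)\big),\nonumber\\
-\frac2p\frac{\partial p}{\partial\theta}&=Nm+D\Delta-2M+\frac{2t\Delta}J(N\Delta+Dm)\nonumber\\
&=A+\frac{D\Delta(1+t^2)+N(t-m)(1-t^2)}J.\label{dptheta}
\end{align}
Since $dt/d\theta=(1-t^2)/2$, this proves (i). $\square$

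\begin{lemma}
\label{tie}Let $D\geq2$, $N_1\geq1$, and $\theta\geq0$.

$($i$)$ $ct-(D+1)t^2/2\leq M\leq ct$.

$($ii$)$ $-t\leq A\leq D^2t/(N(1-t^2))$. If $N|\Delta|\geq D$, then $H\geq0$.

$($iii$)$ $P^\theta(T\geq\sigma^2\theta+\sigma u)\leq e^{-u^2/2}$ for $u\geq0$. If $D^2\leq N$, then $\Var^\theta T\leq\sigma^2$.
\end{lemma}

\textbf{Proof.} For (i) and (ii) we may take $\theta>0$. The weights satisfy
\[
w(y+2)(N_1+y+2)(N_2+y+2)=w(y)(N_1-y)(N_2-y).
\]
Multiplying by $e^{\theta(y+1)}$ and summing gives $NM\cosh\theta=(N_1N_2+E^\theta T^2)\sinh\theta$. Since $dM/d\theta=\Var^\theta T$, this can be written as
\begin{equation}
4\frac{dM}{d\theta}=D^2-A\Big(A+\frac{N(1-t^2)}t\Big).\label{ricc}
\end{equation}
The left side is nonnegative. The function $x\mapsto x(x+N(1-t^2)/t)$ increases on $[0,\infty)$. It is at least $D^2$ at $x=Dt$ and at $x=D^2t/(N(1-t^2))$. By (\ref{ident}) it equals $N^2\Delta^2$ at $x=N(t-m)$. This proves $A\leq Dt$, the upper bound in (ii), and the claim about $H=N(t-m)-A$.

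Let $k(t)=M/t$, which extends continuously to $[0,1]$ with $k(0)=c$ and $k(1)=N_1\leq c$. Equation (\ref{ricc}) becomes
\[
t(1-t^2)k'=(N-1)(k-c)+tM(N+1-2k).
\]
We have $0\leq M\leq N_1\leq(N-2)/2$. At an interior maximum with $k>c$, the right side would be at least $(N-1-2tM)(k-c)>0$, which is impossible. So $M\leq ct$, and $A\geq-(2c-N)t\geq-t$.

Next let $u(t)=(c-k)/t$. As $M$ is smooth and odd in $t$, $u(0+)=0$. Also $u(1)=c-N_1\leq(D+1)/2$. At an interior maximum of $u$ we have $k'=-u$, and so $(N-2+t^2)u=M(N+1-2k)$. Because $2k=N-A/t\geq N-D$, this gives $u\leq(D+1)/2$. Part (i) follows.

For (iii), $M\leq ct\leq\sigma^2\theta$ implies $\log E^\theta e^{zT}=\int_\theta^{\theta+z}M\leq\sigma^2(\theta z+z^2/2)$ for $z\geq0$. Markov's inequality gives the tail bound. If $D^2\leq N$, then $2c\geq N$, and (\ref{ricc}) with $A\geq-(2c-N)t$ gives $4\Var^\theta T\leq D^2+N(2c-N)=4\sigma^2$. $\square$\medskip

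\textbf{Proof of Lemma \ref{slope}.} For $\gamma>0$ put $K=1/(\gamma\sigma)$ and $r(y)=\gamma y-\tau(\gamma y)$. By Lemma \ref{tie}(iii),
\[
0\leq E^0[Tr(T)]=\gamma\sigma^2\int_K^\infty(2u-K)P^0(|T|>\sigma u)du\leq4\gamma\sigma^2e^{-K^2/2}.
\]
The left side of (\ref{foc}) thus lies between $\gamma\sigma^2(1-4e^{-K^2/2})$ and $\gamma\sigma^2$. For $\gamma\leq1.01\gamma_0$,
\begin{equation}
K\geq\frac{2\sigma}{1.01D}\geq\frac{\sqrt N}{1.01D}\geq5.9.\label{K}
\end{equation}
So the left side of (\ref{foc}) is at most $D/2$ at $\gamma_0$ and exceeds $D/2$ at $1.01\gamma_0$. It is continuous, concave, and nondecreasing in $\gamma$, and hence equals $D/2$ exactly once. At the solution, $\gamma(1-4e^{-K^2/2})\leq\gamma_0$, and (\ref{K}) gives the stated bound. $\square$\medskip

From here on $K$ and $r$ refer to the solution $\gamma$ of (\ref{foc}).

\begin{lemma}
\label{gb}Let $2\leq D\leq\sqrt N/6$ and $\lambda=(D^2+D^4/N+1)/4$. The function $g^\ast$ is nondecreasing, and
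\begin{equation}
Dt-\lambda t^2\leq g^\ast(t)\leq Dt\quad\text{for }0\leq t<1.\label{g1}
\end{equation}
If $0\leq Dt\leq1/5$, then moreover
\begin{equation}
g^\ast(t)\geq Dt-\big(.05+D^2(2K^2+8)e^{-K^2/4}\big)t^2.\label{g2}
\end{equation}
\end{lemma}

\textbf{Proof.} Monotonicity holds because $P^\theta$ has a monotone likelihood ratio. For an odd function $\zeta$ we have $E^\theta\zeta(T)=E^0[\zeta(T)\sinh(\theta T)]/E^0e^{\theta T}$.

\emph{Upper bound.} The odd function $\zeta(y)=\tau(\gamma y)-\gamma_0y$ is nonnegative on $[0,1/\gamma_0]$ and negative beyond, and $E^0[T\zeta(T)]=0$ by (\ref{foc}). Since $\sinh(\theta y)/y$ increases in $|y|$, it follows that $E^\theta\zeta(T)\leq0$. Hence $g^\ast\leq\gamma_0M\leq\gamma_0ct=Dt$.

\emph{Proof of $(\ref{g2})$.} Here $t\leq.1$, so $\theta\leq2t+t^3\leq2.01t$. Let $\varrho=E^0[Tr(T)]=\gamma\sigma^2-D/2\leq.005D$. Note that $\gamma(D+1)/2\leq1.01D(D+1)/N\leq.043$. By Lemma \ref{tie}(i),
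\begin{align*}
g^\ast=\gamma M-E^\theta r(T)&\geq(D+2\varrho)t-.043t^2-E^\theta r(T)\\
&\geq Dt-.05t^2-(E^\theta r(T)-\theta\varrho).
\end{align*}
Using $E^0e^{\theta T}\geq1$ and $\sinh z-z\leq z^2e^z/12$ for $z\geq0$,
\begin{align*}
E^\theta r(T)-\theta\varrho&\leq\frac{E^0[r(T)(\sinh\theta T-\theta T)]}{E^0e^{\theta T}}\leq\frac{\theta^2}6E^\theta[T^2r(T)_+]\\
&\leq\frac{\theta^2\sigma^2}{6K}\int_K^\infty3u^2P^\theta(T>\sigma u)du.
\end{align*}
By (\ref{K}), $\theta\sigma\leq1.02DtK\leq K/4$. Lemma \ref{tie}(iii) then gives $P^\theta(T>\sigma u)\leq e^{-u^2/4}$ for $u\geq K$. So the integral is at most $(3/K)\int_K^\infty u^3e^{-u^2/4}du=(3/K)(2K^2+8)e^{-K^2/4}$. This proves (\ref{g2}). Because $(2K^2+8)e^{-K^2/4}<1/4$ for $K\geq5.9$, it also proves the lower bound in (\ref{g1}) when $Dt\leq1/5$.

\emph{Lower bound when $y:=Dt\geq1/5$.} Let $Y=\gamma_0T$ and $v=D^2/N\leq1/36$. By Lemma \ref{tie}, $y-.043t^2\leq E^\theta Y\leq y$ and $\Var^\theta Y\leq v$. Since $\gamma\geq\gamma_0$,
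\[
g^\ast\geq E^\theta\tau(Y)\geq E^\theta Y-E^\theta(Y-1)_+.
\]
By the Cauchy--Schwarz inequality, $E^\theta(Y-1)_+\leq\frac12(y-1+\sqrt{(y-1)^2+v})$. That bound is the positive root $z$ of $z(z+1-y)=v/4$. It suffices to show that $z_1=(1+v)y^2/4$ is at least as large, that is, $z_1(z_1+1-y)\geq v/4$. If $1/5\leq y\leq1$, the left side is at least $(y/2)^2(1-y/2)^2\geq.0081>1/144$. If $y\geq1$, then $z_1\geq(1+v)/4$ and $z_1+1-y\geq v/(1+v)$. $\square$\medskip

\textbf{Proof of Proposition \ref{main}. (i)} By Proposition \ref{bench} it suffices to show that $R(\delta^\ast,\mu)\leq V_N$ for all $\mu$. The regret of a symmetric rule is unchanged when $(\Delta,m)$ is replaced by $(-\Delta,-m)$, so we take $m\geq0$. Write $f=E_\mu\delta^\ast$.

\emph{Step 1: $\Delta\geq0$.} Take $g(t)=Dt$. By (\ref{g1}), $f\geq f_g$. In $\Psi_g$ the first three terms add up to $Dt(t+A)\geq0$. The other two are nonnegative because $A+D^2t\geq0$ and $t\geq m$. So $f_g$ is at least its value at $t=0$, which is $1-G(\Delta)$. Hence $R(\delta^\ast,\mu)\leq\Delta G(\Delta)\leq V_N$.

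In the remaining steps $\Delta=-s<0$ and $\ell=Ns$, so that $NR(\delta^\ast,\mu)=\ell f$.

\emph{Step 2: very small and very large $\ell$.} If $\ell\leq D$, then $R\leq s\leq1/(6\sqrt N)<V_N$. If $x=\ell/\sqrt N\geq2.5$, then $f\leq P_\mu(W\geq0)$ and Hoeffding's inequality give
\[
\sqrt NR\leq xe^{-(x-1/6)^2/2}\leq.165<\sqrt NV_N.
\]
We may thus assume $D<\ell<2.5\sqrt N$. Then $s\leq.21$.

\emph{Step 3: $t\leq.6$.} Suppose $t/D\leq g(t)\leq1$. By Lemma \ref{tie}(ii), $A+Dg\geq0$ and $gA\leq.05t$. By (\ref{ident}) and $1-tm\geq1-t^2\geq.64$, the last term of $\Psi_g$ is at most
\[
-\ell t\,\frac{1-t^2}J\Big(1-\frac s{1-tm}\Big)\leq-\ell t(1-1.76s^2)(1-1.57s)\leq-\ell t(1-2s).
\]
Therefore
\begin{equation}
\Psi_g\leq D-(1-t^2)g'-\ell't,\qquad\text{where }\ell'=\ell(1-2s)-.05.\label{near}
\end{equation}
This inequality uses only $D\leq\sqrt N/6$, $0<s\leq.21$, $0\leq t\leq.6$, and the bounds on $g$.

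Now let $g(0)=0$ and $g'(t)=(D-2\lambda t)_+$. By Lemma \ref{gb}, $g\leq g^\ast\leq1$, so $f\leq f_g$. Since $D^2\leq4\lambda\leq2D^2$, we have $g\geq\min\{Dt/2,1/2\}\geq t/D$. We also have $t(D-2\lambda t)\leq D^2/(8\lambda)\leq1/2$. So (\ref{near}) yields
\[
\Psi_g\leq\min\{D,\Lambda t\}-\ell't,\qquad\text{where }\Lambda=2\lambda+1/2.
\]
The assumption $D^2\leq2L-12$ gives $D^4/N\leq4L^2/N<3$, and hence $\Lambda\leq L-3.5$. At $t=0$, $f_g=G(s)$.

Suppose $\ell\geq L$. The function $\ell(1-2\ell/N)$ increases for $\ell\leq N/4$, so $\ell'\geq L-2L^2/N-.05\geq L-1.25>\Lambda$. Thus $\Psi_g\leq0$ and $f\leq G(s)$.

Suppose $D<\ell<L$. Then $s\leq.064$, $\ell'\geq\ell-1.25$, and $\ell'\geq\ell/1.2$. Since $\Var W=NQ+2Dms\geq NQ$, inequality (\ref{bcv}) gives
\begin{equation}
p\leq(NQ)^{-1/2}.\label{pb}
\end{equation}
For $t\leq.6$ we have $Q\geq.63$, and so $p/(2(1-t^2))\leq N^{-1/2}$. By Lemma \ref{deriv}(i) and $D^2\leq2\Lambda$,
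\[
\sqrt N(f-G(s))\leq\int_0^\infty(\min\{D,\Lambda t\}-\ell't)_+dt=\frac{D^2}2\Big(\frac1{\ell'}-\frac1\Lambda\Big)_+\leq\frac{(\Lambda-\ell')_+}{\ell'}.
\]
Moreover $\Lambda-\ell'\leq L-\ell-2.25\leq(L-\ell)^2/9$. In both cases we have shown
\begin{equation}
\ell f\leq\ell G(s)+.134(L-\ell)_+^2/\sqrt N\quad\text{for }t\leq.6.\label{step3}
\end{equation}

\emph{Step 4: $t\geq.6$.} By (\ref{ident}), evaluated at $t=.6$, we have $m\geq.55$ throughout this range. Write
\[
f=q+\sum_{y<1/\gamma}\tfrac12(1-\tau(\gamma y))P_\mu(X_1=X_2=y).
\]
In the sum, $2y<2c/D\leq(N+1)/2\leq Nm-Ds$. Since $\ell>D$, every term is decreasing in $m$ by (\ref{dp}). Also $H\geq0$ by Lemma \ref{tie}(ii). So (\ref{dq}) gives
\[
\frac{\partial f}{\partial m}\leq\frac p2\cdot\frac{(1+s)D-\ell m}{(1+s)^2-m^2}.
\]
If $\ell\geq2D$, the numerator equals $D-\ell(m-D/N)\leq D-\ell/2\leq0$. Then (\ref{step3}) extends to all $t$.

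If $D<\ell<2D$, then $s\leq1/36$ and $m\geq1+s-m$. The numerator is then at most $(2D-\ell)(1+s-m)$, and by (\ref{pb})
\[
\frac{\partial f}{\partial m}\leq\frac{2D-\ell}{3\sqrt N\sqrt{1-s^2-m^2}}.
\]
The integral of $(1-s^2-m^2)^{-1/2}$ over $[.55,1-s]$ is at most $\arccos(.55)<1$. So $\ell f$ exceeds its value at $t=.6$ by at most $\ell(2D-\ell)/(3\sqrt N)\leq D^2/(3\sqrt N)$. Since $L-\ell\geq(.744-1/3)\sqrt N\geq2.4D$, this is at most $.058(L-\ell)^2/\sqrt N$.

Steps 3 and 4 give $\ell f\leq\ell G(s)+.192(L-\ell)_+^2/\sqrt N$ for all $t$. By the definition of $V_N$ and Lemma \ref{const}(iii), the right side is at most $NV_N$.\smallskip

\textbf{(ii)} Fix $s=\Delta_N$ and $\Delta=-s$, so that $\ell=L$, $s\leq.064$, and $sL\leq.578$. Every majority rule has regret at least $sq$. By Proposition \ref{bench} it suffices to find an $m>0$ with $q>G(s)$.

We first derive a bound that holds whenever $2\leq D\leq L$. Let $0\leq m\leq1/2$. By (\ref{ident}), $t\leq1.01m$ and $1-tm\geq.74$. Lemma \ref{tie} then gives
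\[
0\leq H\leq m+(N+1)(t-m)\leq1.8m.
\]
Average (\ref{dp}) over the distribution of $T$ in a tie, and use $H\geq0$. This gives
\[
\frac\partial{\partial m}\log\frac p{(1+s)^2-m^2}\geq\frac{2m\big((1-s)^2-m^2-sL\big)}{((1+s)^2-m^2)((1-s)^2-m^2)}\geq0.
\]
Let $\overline p=p_0(1-s^2)^n$ be the value of $p$ at $m=0$, where $q=G(s)-\overline p/2$. With $L'=L/(1+s)+1.8$, the numerator in (\ref{dq}) is at least $(1+s)(D-L'm)$. Integrating (\ref{dq}),
\begin{equation}
q-G(s)\geq\frac{\overline p}2\Big(\frac{Dm-L'm^2/2}{1+s}-1\Big)\quad\text{for }0\leq m\leq\min\{1/2,D/L'\}.\label{qlow}
\end{equation}

For $m>0$ and fixed $N$, $q$ is nondecreasing in $D$, because an observation on treatment 2 votes for treatment 2 with probability $\mu_2>1-\mu_1$. We may therefore assume that $D$ is the smallest even number with $D\geq D_0:=\sqrt{2L+4}$. As $L\geq8.9$, we have $D\leq L$. Since $L'\geq L+1.2$, we also have $D_0/L'<1/2$. At $m=D_0/L'$ the fraction inside the parentheses in (\ref{qlow}) is at least $(2L+4)/(2L+3.6(1+s))>1$. $\square$\medskip

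The next lemma is an Edgeworth expansion. Adding uniform noise to a lattice variable is a classical device for such expansions, see Feller (1971, Section XVI.4). Let $U$ be as below (\ref{psi}).

\begin{lemma}
\label{edge}Let $D=O(\sqrt N)$, $\rho=(D/N)(1+O(1/N))$, and $S=W-2\rho T+U$.

$($i$)$ Uniformly in $z\in\mathbb R$, $|m|\leq.99$, and $|\Delta|\leq7/\sqrt N$,
\[
P_\mu(S\leq z)=\Phi\Big(\frac{z-N\Delta}{\sqrt{N(1-m^2)}}\Big)+O(1/N).
\]

$($ii$)$ Let $\rho=D/N$, $D/\sqrt N\to d$, $\Delta=x/\sqrt N\geq0$, and $m=v/\sqrt N$. Uniformly for bounded $x$ and $v$,
\[
P_\mu(S\leq0)=G(\Delta)+\frac{x\phi(x)}{2N}\big(d^2-v^2-E\|d(v+Z)\|^2\big)+o(1/N).
\]
\end{lemma}

\textbf{Proof.} Let $\varphi$ be the characteristic function of $W-2\rho T=(1-\rho)X_2-(1+\rho)X_1$. By the inversion formula,
\begin{equation}
P_\mu(S\leq z)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{-iuz}\varphi(u)\big)\frac{\sin u}{u^2}du.\label{inv}
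\end{equation}
Split the range into $I_0=[0,\pi/2]$ and $I_j=[j\pi-\pi/2,j\pi+\pi/2]$ for $j\geq1$. The characteristic function of a $\pm1$ variable with mean $a$ has squared modulus $1-(1-a^2)\sin^2u$. Hence, for a constant $c_0>0$,
\[
|\varphi(u)|\leq\exp\big(-c_0N[\sin^2u\cos^2\rho u+\cos^2u\sin^2\rho u]\big).
\]
Where $\cos^2\rho u\geq1/2$, the bracket is at least $\frac12\sin^2u$. That part of $I_j$ contributes $O(j^{-2}N^{-1})$ to (\ref{inv}) for $j\geq1$.

Where $\cos^2\rho u<1/2$, the bracket is at least $\max\{\frac12\cos^2u,\cos^2\rho u\}$. That part of $I_j$ contributes $O(j^{-2}N^{-1/2})$. It contributes only $O(j^{-2}e^{-c_0\sqrt N})$ unless $|\cos\rho u|\leq N^{-1/4}$ somewhere in $I_j$. There are $O(1+N^{-1/4}/\rho)$ such intervals near each odd multiple of $\pi/(2\rho)$, and none if $\rho=0$. The sum of $j^{-2}$ over them is $O(\rho^2+\rho N^{-1/4})$. So the set where $\cos^2\rho u<1/2$ contributes $O(N^{-5/4})$ in total.

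On $I_0$ we expand in the cumulants $\kappa_1,\kappa_2,\ldots$ of $S$. Direct calculation gives
\[
\kappa_1=N\Delta+O(N^{-1/2}),\quad\kappa_2=N(1-m^2)+O(1),\quad\kappa_3=O(\sqrt N),\quad\kappa_4=O(N).
\]
Use Taylor's formula for the logarithm of the characteristic function, with remainder $O(Nu^5)$, when $u\leq N^{-2/5}$. Use the bound on $|\varphi|$ on the rest of $I_0$. With $y=(z-\kappa_1)/\sqrt{\kappa_2}$, the term $1/2$ and the integral over $I_0$ in (\ref{inv}) then add up to
\begin{equation}
\Phi(y)-\phi(y)\Big(\frac{\kappa_3(y^2-1)}{6\kappa_2^{3/2}}+\frac{\kappa_4(y^3-3y)}{24\kappa_2^2}\Big)+o(1/N).\label{central}
\end{equation}
This proves (i).

In (ii), $\kappa_1=N(1-\rho^2)\Delta$ and $\kappa_2=N(1-\rho^2)(Q+2\rho m\Delta)+1/3$. Further, $\kappa_3=-2x\sqrt N+o(\sqrt N)$ and $\kappa_4=-2N+o(N)$. At $z=0$, (\ref{central}) becomes
\[
\Phi(-x)+\frac{x\phi(x)}N\Big(\frac1{12}-\frac{x^2}4+\frac{d^2-v^2}2\Big)+o(1/N).
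\]
On $I_j$ substitute $u=j\pi+y/\sqrt N$. The pair $(W,2T)/\sqrt N$ is asymptotically normal with mean $(x,v)$ and identity covariance matrix, and $W$ is even. So $\varphi(u)-e^{ixy-y^2/2}Ee^{-ij\pi Y}\to0$, where $Y=d(v+Z)$. By dominated convergence, $N$ times the contribution of all $I_j$ with $j\geq1$ equals, up to $o(1)$,
\[
-2x\phi(x)\sum_{j\geq1}\frac{(-1)^jE\cos(j\pi Y)}{j^2\pi^2}=\frac{x\phi(x)}2\Big(\frac13-E\|Y\|^2\Big).
\]
The last step is the Fourier series of $\|y\|^2$. Adding the two parts gives an expansion of $P_\mu(S\leq0)$. Its special case $D=0$, $v=0$ is $G(\Delta)=\Phi(-x)+x\phi(x)(1-x^2)/(4N)+o(1/N)$. Subtracting proves (ii). $\square$\medskip

\textbf{Proof of Proposition \ref{cost}.} Both upper bounds use a symmetric rule $\delta^\psi$ with $|\psi(T)-2\rho T|\leq1$, where $\rho$ is as in Lemma \ref{edge}. Let $x=\sqrt N|\Delta|$. If $x\leq1/6$, regret is below $V_N$. Uniformly in $\mu$, $ES=N\Delta+O(1)$ and $\Var S\leq N(1-m^2)+O(\sqrt N)$. So for $x\geq1/6$ Chebyshev's inequality gives $\sqrt NR\leq(1-m^2+o(1))/x$. For large $N$ this is below $1/6$ if $x\geq7$ or $|m|\geq.99$. In the upper bounds we therefore need only consider
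\begin{equation}
1/6\leq x\leq7,\qquad|m|\leq.99.\label{region}
\end{equation}

\textbf{(i)} Let $m_0=2/(D+\sqrt{D^2-2L})$, the smaller root of $\chi(m)=1$. The claim is that $\log\Pi\sim-Nm_0^2/2$. We have $1/D\leq m_0\leq2/D$. The assumptions imply, for some $c_1>0$ and all large $N$,
\[
m_0\to0,\qquad Nm_0^2/\log N\to\infty,\qquad Lm_0^2/2\leq1,\qquad m_0\chi'(m_0)\geq c_1.
\]
Fix a sufficiently small $\epsilon>0$.

\emph{Lower bound.} Let $\mu$ have $\Delta=-\Delta_N$ and $m=(1+\epsilon)m_0$. For large $N$ we have $D\leq L$ and $m\leq\min\{1/2,D/L'\}$, and $\chi(m)\geq1+c_1\epsilon-\epsilon^2$. So (\ref{qlow}) gives $q-G(\Delta_N)\geq2c_2/\sqrt N$ for some $c_2>0$. Let $\delta$ be minimax regret, so that $E_\mu\delta\leq(1+\Pi)G(\Delta_N)$. We may assume $\Pi\leq1/N$, since otherwise the lower bound holds. Then $\xi=(1-\delta)1\{W>0\}$ satisfies $E_\mu\xi\geq q-E_\mu\delta\geq c_2/\sqrt N$.

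Let $\mathcal L$ be the likelihood ratio of $\mu$ relative to $(1/2,1/2)$. Because $a\sim b\sim m\to0$, we have $\log E_0\mathcal L^{1+\epsilon}\sim\epsilon(1+\epsilon)Nm^2/2$. By H\"older's inequality and $0\leq\xi\leq1$,
\[
E_0\xi\geq(E_\mu\xi)^{(1+\epsilon)/\epsilon}(E_0\mathcal L^{1+\epsilon})^{-1/\epsilon}\geq\exp\big(-((1+\epsilon)^3+o(1))Nm_0^2/2\big).
\]
By (\ref{bayes}), $\Pi\geq E_0\xi/N$.

\emph{Upper bound.} Let $T_1=(1-\epsilon)nm_0$ and let $\widetilde T$ be $T$ truncated to $[-T_1,T_1]$. Take $\psi(T)=\gamma T-r(\widetilde T)$. Then $\delta^\psi=\delta^\ast$ when $|T|\leq T_1$. By Lemma \ref{slope}, $\rho=\gamma/2$ satisfies the assumption of Lemma \ref{edge}. Put $u=\gamma|\widetilde T|/D$, so that $|r(\widetilde T)|=(Du-1)_+$. For large $N$ we have $u\leq(1-\epsilon/2)m_0$, and concavity gives $\chi(u)\leq1-c_1\epsilon/2$. Since $Lu^2/2\leq1$,
\begin{equation}
|r(\widetilde T)|\leq(1-c_1\epsilon/2)Lu^2/2\leq1.\label{shift}
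\end{equation}
Take $\mu$ in the region (\ref{region}), with $m\geq0$ by symmetry.

Suppose first that $m\leq\epsilon m_0$. We claim that $R(\delta^\ast,\mu)\leq V_N$. For $\Delta\geq0$ this is Step 1 in the proof of Proposition \ref{main}, which uses only $D\leq\sqrt N/6$. For $\Delta<0$, note that $Dt\leq1/5$ on this range and that $K^2/\log N\to\infty$. So (\ref{g2}) gives $g^\ast\geq g:=Dt-t^2$. By (\ref{near}), $\Psi_g\leq(2.2-\ell')t\leq0$, and the claim follows. By Hoeffding's inequality,
\[
R(\delta^\psi,\mu)\leq V_N+P_\mu(|T|>T_1)\leq V_N+\exp\big(-((1-2\epsilon)^2+o(1))Nm_0^2/2\big).
\]

Suppose next that $m\geq\epsilon m_0$. Outside an event of probability $2N^{-2}$ we have $|T-ET|\leq\sqrt{N\log N}$, and hence $u\leq(1+o(1))m$. There (\ref{shift}) gives $|r(\widetilde T)|\leq B:=\min\{1,(1-c_1\epsilon/3)Lm^2/2\}$. The rule picks treatment 2 when $S+r(\widetilde T)>0$. By Lemma \ref{edge}(i), and because the maximum of $x\Phi(-x)$ at $h$ is nondegenerate,
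\begin{align*}
\sqrt NR(\delta^\psi,\mu)&\leq\max_{x\geq0}\,x\Phi\Big(\frac{B/\sqrt N-x}{\sqrt{1-m^2}}\Big)+O(1/N)\\
&=\big(h\sqrt{1-m^2}+B/\sqrt N\big)\Phi(-h)+O(1/N)\\
&\leq h\Phi(-h)(1-c_1\epsilon m^2/6)+O(1/N).
\end{align*}
Since $Nm^2\to\infty$, this is below $\sqrt NV_N$ for large $N$, by Lemma \ref{const}(ii). Letting $\epsilon\to0$ in the two bounds proves (i).\smallskip

\textbf{(ii)} Let $\Theta=(d^2-E\|dZ\|^2)/2$.

\emph{Upper bound.} Take $\psi(T)=2DT/N$ and $\mu$ in the region (\ref{region}), with $\Delta>0$ by symmetry. By Lemma \ref{edge}(i), $\sqrt NR\leq h\Phi(-h)\sqrt{1-m^2}+O(1/N)$. This is below $\sqrt NV_N$ if $|m|\geq C/\sqrt N$ for a large constant $C$. For the remaining $m$ we use Lemma \ref{edge}(ii). The density of $dZ$ modulo 2 is a decreasing function of $\|\cdot\|$ when $d>0$, by Jacobi's product formula for the theta function. Hence $E\|d(v+Z)\|^2\geq E\|dZ\|^2$, and
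\[
\sqrt NR\leq xG(x/\sqrt N)+x^2\phi(x)\Theta/N+o(1/N).
\]
The maximizer of the sum of the first two terms over $x\leq7$ tends to $h$, and $h^2\phi(h)=\lim\sqrt NV_N$. So $\limsup N\Pi\leq\Theta$.

\emph{Lower bound.} We may assume $d>0$. Pass to a subsequence along which $N\Pi$ converges. Let $\delta$ be minimax regret and $\xi=\delta^M-\delta$. By (\ref{bayes}),
\begin{equation}
N\Pi\geq(2-o(1))E_0|\xi W|/p_0.\label{lb}
\end{equation}
In particular $E_0|\xi W|=O(p_0)$.

Under $\mu=(1/2,1/2)$ and for a fixed integer $j$, $P(W=2j)/p_0\to1$. Given $W=2j$, the variable $Z_N=2T/\sqrt N$ converges in distribution to $Z$, by the central limit theorem for the hypergeometric distribution. So along a further subsequence, for every $j$, the signed measure $2E_0[\xi;W=2j,Z_N\in\cdot\,]/p_0$ converges weakly to a measure with a density $k_j\phi$. The range of $\xi$ implies $|k_0|\leq1$, $0\leq k_j\leq2$ for $j>0$, and $-2\leq k_j\leq0$ for $j<0$. By (\ref{lb}),
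\begin{equation}
\lim N\Pi\geq\sum_j2|j|\,E|k_j(Z)|.\label{lb2}
\end{equation}
We show that $k=\sum_jk_j$ satisfies $k(z)=dz$ almost everywhere.

Fix $v$, and let $\mu^\pm$ have $\Delta=\pm\Delta_N$ and $m=v/\sqrt N$. Let $\mathcal L$ be the likelihood ratio of either one relative to $(1/2,1/2)$. On $\{W=2j\}$ we have $\mathcal L=\exp(vZ_N-v^2/2-h^2/2+o(1))$, uniformly for bounded $Z_N$. Next, $E_0\mathcal L^3=O(1)$, and $\mathcal L^3/E_0\mathcal L^3$ is the likelihood ratio of the mean vector with parameters $(3\alpha,3\beta)$. Hence (\ref{bcv}) gives $E_0[\mathcal L^3;W=2j]=O(p_0)$, uniformly in $j$. This supplies uniform integrability for each $j$. For $\eta>0$ and $W\neq0$,
\[
|\xi|\mathcal L\leq\eta|\xi W|+\mathcal L^3/(\eta W)^2.
\]
So the terms with $|j|>j_0$ contribute $O(\eta+\eta^{-2}j_0^{-1})p_0$ to $E_0|\xi|\mathcal L$. Letting $j_0\to\infty$ and then $\eta\to0$, we find that $E|k(v+Z)|<\infty$ and
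\begin{equation}
2E_{\mu^\pm}\xi/p_0\to e^{-h^2/2}Ek(v+Z).\label{lim}
\end{equation}

Now apply Lemma \ref{deriv}(i) with $g=0$. For $|\Delta|=\Delta_N$ and $t=O(N^{-1/2})$, Lemma \ref{tie}(ii) gives $\Psi_0=D+O(1)$, and (\ref{dptheta}) gives $p\sim\overline p\sim e^{-h^2/2}p_0$. So $E_{\mu^\pm}\delta^M$ exceeds its value at $m=0$ by $\frac12e^{-h^2/2}p_0(dv+o(1))$. At both points $\delta$ chooses the worse treatment with probability at most $(1+\Pi)G(\Delta_N)=G(\Delta_N)+o(p_0)$. Therefore
\[
2E_{\mu^+}\xi/p_0\leq e^{-h^2/2}dv+o(1),\qquad2E_{\mu^-}\xi/p_0\geq e^{-h^2/2}dv-o(1).
\]
With (\ref{lim}) this gives $Ek(v+Z)=dv$ for all $v$. By completeness of the normal location family, $k(z)=dz$ almost everywhere.

The bounds on the $k_j$ now imply $\sum_{|j|>i}|k_j(z)|\geq(|dz|-2i-1)_+$ for every integer $i\geq0$. Summing over $i$,
\[
\sum_j2|j||k_j(z)|\geq2\sum_{i\geq0}(|dz|-2i-1)_+=\tfrac12\big((dz)^2-\|dz\|^2\big).
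\]
By (\ref{lb2}), $\lim N\Pi\geq\Theta$. $\square$\bigskip

{\Large References}

\begin{description}
\item Abughalous, M.M. and K.J. Miescke (1989), ``On selecting the largest success probability under unequal sample sizes,'' \emph{Journal of Statistical Planning and Inference}, 21, 53--68.

\item Baillon, J.-B., R. Cominetti, and J. Vaisman (2016), ``A sharp uniform bound for the distribution of sums of Bernoulli trials,'' \emph{Combinatorics, Probability and Computing}, 25, 352--361.

\item Chen, H. and P. Guggenberger (2024), ``A note on minimax regret rules with multiple treatments in finite samples,'' \emph{Econometric Theory}.

\item Feller, W. (1971), An Introduction to Probability Theory and Its Applications, Volume II, Second Edition, New York: Wiley.

\item Guggenberger, P. and J. Huang (2025), ``On the numerical approximation of minimax regret rules via fictitious play,'' arXiv:2503.10932.

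\item Hirano, K. and J. Porter (2009), ``Asymptotics for statistical treatment rules,'' \emph{Econometrica}, 77, 1683--1701.

\item Hull, P. (2026), ``Robust experimental design and estimation with bounded potential outcomes,'' arXiv:2608.09812.

\item Lim, C. and Y. Park (2026), ``Dynamically consistent statistical decisions,'' arXiv:2607.10519.

\item Manski, C. (2004), ``Statistical treatment rules for heterogeneous populations,'' \emph{Econometrica}, 72, 1221--1246.

\item Manski, C. and A. Tetenov (2016), ``Sufficient trial size to inform clinical practice,'' \emph{Proceedings of the National Academy of Sciences}, 113, 10518--10523.

\item Masten, M. (2023), ``Minimax-regret treatment rules with many treatments,'' \emph{The Japanese Economic Review}, 74, 501--537.

\item Risko, K.J. (1985), ``Selecting the better binomial population with unequal sample sizes,'' \emph{Communications in Statistics -- Theory and Methods}, 14, 123--158.

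\item Schlag, K. (2006), ``ELEVEN -- Tests needed for a recommendation,'' EUI working paper, ECO No. 2006/2.

\item Stoye, J. (2009), ``Minimax regret treatment choice with finite samples,'' \emph{Journal of Econometrics}, 151, 70--81.

\item Sudijono, T., E. Dobriban, and E. Tchetgen Tchetgen (2026), ``Sharp minimax theory for randomized experiments,'' arXiv:2608.13822.

\item Tetenov, A. (2012), ``Statistical treatment choice based on asymmetric minimax regret criteria,'' \emph{Journal of Econometrics}, 166, 157--165.
\end{description}

\end{document}
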